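# HANKEL SHRINKAGE AND ADAPTATION TO AN UNKNOWN DOMAIN OF ANALYTICITY IN SEVERELY ILL-POSED INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

An analytic function observed in white noise of level $\varepsilon$ can be continued to a point with error about $\varepsilon^{\omega}$, where $\omega$ is a harmonic measure determined by the domain of analyticity. We show that, when the domain is unknown, the best exponent is $\max(2\omega-1,0)$. For $\omega>1/2$ it is attained, on all domains and Riemann surfaces at once, by an explicit estimator based on the Hankel matrix of the data. For functions with finitely many branch points the same estimator converges locally uniformly outside Stahl's cut, with no loss in the exponent.

*Key words and phrases:* analytic continuation, Cauchy problem, adaptive estimation, harmonic measure, rational approximation.

**1. Introduction.** Analytic continuation is the basic example of a severely ill-posed problem. In its statistical version one observes

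$$y_k=c_k+\varepsilon\xi_k,\qquad k=1,2,\dots, \tag{1}$$

where $0<\varepsilon<1$ and the $\xi_k$ are independent standard complex Gaussian variables, $\mathbf E|\xi_k|^2=1$. The function

$$f(z)=\sum_{k=1}^\infty c_kz^{-k} \tag{2}$$

is thus seen in white noise on the unit circle $\mathbf T$. It has to be estimated inside the unit disc $\mathbf D$, where its singularities lie.

On the circle $|z|=e^{-\rho/2}$ the series (2) has coefficients $\theta_k=e^{\rho k/2}c_k$. Under the condition $\sum e^{\alpha k}|\theta_k|^2\leqslant L$ their minimax quadratic risk is of order $\varepsilon^{2\alpha/(\alpha+\rho)}$ (Golubev and Khasminskii [11]). This condition confines the singularities to the disc $K=\{|z|\leqslant e^{-(\alpha+\rho)/2}\}$. The number $\alpha/(\alpha+\rho)$ is the harmonic measure $\omega_K(z)$, that is, the probability that a Brownian motion started at $z$ reaches $\mathbf T$ before $K$. For a general set $K$ of singularities there are three situations.

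1°. *$K$ is known.* The optimal error at $z$ is about $\varepsilon^{\omega_K(z)}$. For recent results of this type see [5], [9], [14], [23].

2°. *$K$ is a disc centered at the origin, of unknown radius.* Tsybakov [25] showed that adaptation costs a logarithmic factor. Cavalier, Golubev, Lepski, and Tsybakov [4] found the exact constant and attained it by block thresholding.

3°. *The position and shape of $K$ are unknown.* This is the usual situation in applications, and the series (2) may even diverge at $z$. In practice one uses Padé or other rational approximants, which locate the singularities by themselves [24]. Their main convergence theorems assume exact data and a singular set of zero capacity ([18], [21], [12], [2]). They give only convergence in capacity, because spurious poles cannot be excluded [16]. Noise creates further such poles [7], and truncating a singular value decomposition [13] does not always remove them [17]. We know of no previous risk bounds for this case.

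In this paper we find the optimal exponent in case 3°. Adaptation now costs a power of $\varepsilon$: the exponent $\omega$ becomes $2\omega-1$, and no power rate can be guaranteed for $\omega\leqslant1/2$. The reason is that two competing explanations of the data differ by a function singular on $K_1\cup K_2$, and a Brownian path may be twice as likely to hit this union.

The optimal estimator requires one linear system of order $\log^2(1/\varepsilon)$ and depends only on the data and on $\varepsilon$. For bounded noise, also when the data cover only an arc, the construction is optimal up to an absolute constant. It yields a counterpart of Stahl's theorem with noisy data and locally uniform convergence. Finally, a list of $m-1$ values recovers every branch of $f$ with $\omega>1/m$, and this threshold is exact.

Several ideas come from earlier work. Learning an annihilating filter from the data goes back to Prony, and was used for adaptive estimation by Goldenshluger and Nemirovski [10]. Extending a family of norms from the circle to the disc by matrix factorization, and the resulting subharmonicity, belong to complex interpolation (see Coifman and Semmes [6]). Our lower bound computes a between-class modulus of the kind studied by Cai and Low [3]. The treatment of cuts is modeled on the Riemann–Hilbert method [8]. The lists imitate Sudan's decoding algorithm [22] and Hermite–Padé approximation, by which Komlov [15] recovers several branches of an algebraic function from exact data.

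Two boundary value problems lead to (1).

E x a m p l e 1. A plane potential $u=\operatorname{Re}f$, generated by sources in an unknown set $K\subset\mathbf D$, is measured on $\mathbf T$ in white noise. Its cosine and sine coefficients give the real and imaginary parts of (1). One wants the potential inside the circle, including points between the sources.

E x a m p l e 2. Let $u(s,t)$ be 1-periodic in $s$ and harmonic for $t>0$ outside unknown cracks or cavities at positive depth. Suppose that $u(s,0)=0$ and that $g(s)=u_t(s,0)$ is observed in white noise. Then $u_t+iu_s$ is an analytic function of $z=e^{2\pi i(s+it)}$ equal to $g$ on $\mathbf T$. The nonnegative frequencies of $g$ continue stably into $\mathbf D$, and the negative ones give (1), (2).

**2. Setting of the problem.** Since the continuation of $f$ may be multivalued, we work on Riemann surfaces.

**Definition 1.** A *surface* is a connected Riemann surface $S$ with a holomorphic map $x\mapsto z(x)$ into $\mathbf D$ and a marked open subset $S_0$, which is mapped conformally onto an annulus $\{r<|z|<1\}$. The class $\mathscr F(S,L)$ consists of the functions (2), holomorphic for $|z|>r$, such that $f(z(x))$ extends from $S_0$ to a holomorphic function $F$ on $S$ with $|F|\leqslant L$.

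We attach $\mathbf T$ to $S_0$ as a border. Let $\omega_x$ be the harmonic measure on this border seen from $x\in S$. It is the distribution of the point where a Brownian motion from $x$ reaches the border, paths leaving $S$ in any other way being discarded. Put $\omega(x)=\omega_x(\mathbf T)\in(0,1]$. We will use the classical two-constants inequality: if $g\colon S\to\mathbf C^m$ is holomorphic and $|g|\leqslant M$, then

$$\log|g(x)|\leqslant\int_{\mathbf T}\log|g|\,d\omega_x+(1-\omega(x))\log M. \tag{3}$$

Here $|\cdot|$ is the Euclidean norm, and the values on $\mathbf T$ are nontangential limits from $S_0$.

The main case is $S=\mathbf D\setminus K$, where $K\subset\mathbf D$ is a compact set with connected complement. We then write $\mathscr F(K,L)$, $\omega_K(z)$, and $f$ for $F$. We call $K$ *smooth* if it is a finite union of disjoint closed Jordan domains with smooth boundaries. For a probability measure $\nu$ with compact support in $\mathbf D\setminus K$ and an estimator $\tilde f$, put

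$$R_\nu^\varepsilon(\tilde f,K,L)=\sup_{f\in\mathscr F(K,L)}\mathbf E\int|\tilde f-f|^2\,d\nu,\qquad \omega_K(\nu)=\min_{\operatorname{supp}\nu}\omega_K .$$

The uniform measure on a circle gives the $L_2$-risk of [4]. For the point mass at $z$ we write $R_z^\varepsilon$.

Our estimators in the model (1) start from a projection estimator on $\mathbf T$:

$$Y(\zeta)=\sum_{k=1}^Ny_k\zeta^{-k},\qquad N=\lceil\log^2(1/\varepsilon)\rceil,\qquad\delta=\varepsilon\sqrt N. \tag{4}$$

For given $r$ and $L$, all small $\varepsilon$ satisfy

$$\varepsilon N\leqslant L,\qquad Lr^N\leqslant(1-r)\,\varepsilon. \tag{5}$$

Since $|c_k|\leqslant Lr^k$ on $\mathscr F(S,L)$, this implies

$$\Big|Y(\zeta)-f(\zeta)-\varepsilon\sum_{k=1}^N\xi_k\zeta^{-k}\Big|\leqslant\varepsilon,\qquad\zeta\in\mathbf T. \tag{6}$$

Let $\|\cdot\|$ be the supremum norm on $\mathbf T$, and let $\mathscr E=\{\max_{k\leqslant N}|\xi_k|\leqslant\log(1/\varepsilon)\}$. Then

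$$\|Y-f\|\leqslant\varepsilon^{1-o(1)}\ \text{ on }\mathscr E,\qquad 1-\mathbf P(\mathscr E)\leqslant N\exp(-\log^2(1/\varepsilon)). \tag{7}$$

If $K$ is known, one can take the element $\tilde f$ of $\mathscr F(K,L)$ closest to $Y$ in $\|\cdot\|$. By (3), its error is at most $(2\|Y-f\|)^{\omega_K}(2L)^{1-\omega_K}$. Together with Theorem 2 below for $K_2=\varnothing$, this gives the benchmark for a nonempty smooth $K$:

$$\inf_{\tilde f}R_\nu^\varepsilon(\tilde f,K,L)=\varepsilon^{2\omega_K(\nu)+o(1)}. \tag{8}$$

**3. Adaptive estimator and its optimality.** Let $\mathscr H$ be the Hardy space of series $q=\sum_{j\geqslant0}q_jz^j$ with $\sum|q_j|^2<\infty$, and let $k_z(\zeta)=(1-\bar z\zeta)^{-1}$ be its reproducing kernel. For $q\in\mathscr H$ write

$$Yq=Aq+Hq,$$

where $Aq$ contains the nonnegative powers of the variable and $Hq$ the negative ones. Thus $H$ has the Hankel matrix $(y_{i+j+1})_{i,j\geqslant0}$, with $y_k$ replaced by $0$ for $k>N$. For $z\in\mathbf D$ define

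$$q_z=(\delta I+\delta^{-1}H^*H)^{-1}k_z,\qquad f^*(z)=\frac{(Aq_z)(z)}{q_z(z)},\qquad\sigma^*(z)=\frac1{(1-|z|^2)\,q_z(z)}. \tag{9}$$

Note that $q_z(z)>0$. The estimator is $f^*$, and $\sigma^*$ will serve as an indicator of its accuracy.

**Theorem 1.** *There is an absolute constant $C$ such that, for every surface $S$, every $L>0$, every $\varepsilon$ satisfying* (5), *and every $x\in S$,*

$$\sup_{f\in\mathscr F(S,L)}\mathbf E\,|f^*(z(x))-F(x)|^2\leqslant CL^2\Big(\frac\delta L\Big)^{2(2\omega(x)-1)}. \tag{10}$$

*In particular, $R_\nu^\varepsilon(f^*,K,L)=O\big((\varepsilon\log(1/\varepsilon))^{2(2\omega_K(\nu)-1)}\big)$ for all $K$, $L$, and $\nu$.*

R e m a r k 1. The operator $H$ involves only the first $N$ coefficients of $q$. Hence (9) requires inverting a single $N\times N$ matrix, the same for all $z$. If $v_j$ is an orthonormal basis with $H^*Hv_j=s_j^2v_j$, then

$$f^*(z)=\frac{\sum_jw_j(z)\,(Av_j)(z)/v_j(z)}{\sum_jw_j(z)},\qquad w_j(z)=\frac{|v_j(z)|^2}{\delta^2+s_j^2}.$$

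The ratios $Av_j/v_j$ are the Adamyan–Arov–Krein approximants [1] of $Y$. Each loses its weight near its own poles, so that $f^*$ is smooth in $\mathbf D$. In general it is not holomorphic.

We turn to lower bounds. Write $a_+=\max(a,0)$.

**Theorem 2.** (i) *Let $K_1\neq\varnothing$ and $K_2$ be disjoint smooth compact sets not meeting the support of $\nu$. Then, for every $L>0$,*

$$\inf_{\tilde f}\max_{i=1,2}R_\nu^\varepsilon(\tilde f,K_i,L)\geqslant\varepsilon^{2\omega_{K_1\cup K_2}(\nu)+o(1)}. \tag{11}$$

(ii) *For any $z\in\mathbf D$, $0<\omega<1$, and $\eta>0$ there are such sets, not containing $z$, with $\omega_{K_1}(z)\geqslant\omega$, $\omega_{K_2}(z)\geqslant\omega$, and $\omega_{K_1\cup K_2}(z)\leqslant(2\omega-1)_++\eta$.*

If both sets are nonempty, then $\omega_{K_1\cup K_2}<\min_i\omega_{K_i}$. So two possible positions of a small disc already make adaptation cost a power of $\varepsilon$, for the pointwise risk and for the $L_2$-risk. Theorems 1 and 2 immediately give the exact exponent.

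**Corollary 1.** *Fix $z\in\mathbf D$, $L>0$, and $0<\omega<1$. Consider the numbers $\kappa\geqslant0$ for which a single estimator satisfies $R_z^\varepsilon(\tilde f,K,L)=O(\varepsilon^{2\kappa})$ for every smooth $K\not\ni z$ with $\omega_K(z)\geqslant\omega$. Their supremum is $(2\omega-1)_+$.*

This is optimality as a function of $\omega$. On a particular family of sets one can do better, as in case 2°. The next corollary shows what is then lost elsewhere. Put $D_s=\{|\zeta|\leqslant s\}$.

**Corollary 2.** *Let $z\ne0$, and suppose that $R_z^\varepsilon(\tilde f,D_s,L)\leqslant\varepsilon^{2\omega_{D_s}(z)+o(1)}$ for all $0<s<|z|$. Then $R_z^\varepsilon(\tilde f,K,L)\geqslant\varepsilon^{o(1)}$ for every smooth $K\not\ni z$ that contains a point of modulus at least $|z|$.*

These sets $K$ include small discs with $\omega_K(z)$ arbitrarily close to $1$, on which $f^*$ has an almost parametric rate.

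For bounded noise we obtain the optimal error up to an absolute constant. Here the data may cover only a part of the boundary, as is usual in the Cauchy problem.

**Theorem 3.** *Let $\Gamma$ be an arc of $\mathbf T$ or the whole circle. Let $z\in\mathbf D$, let $\omega_0$ be the harmonic measure of $\Gamma$ at $z$ in $\mathbf D$, and let $0<\delta<1$ be arbitrary. Suppose that $F$ is holomorphic on a surface $S$, that $|F|\leqslant1$, and that one observes a function $Y$ with $|Y-F|\leqslant\delta$ a.e. on $\Gamma$.*

(i) *There is an estimator $f^*_\Gamma$, depending only on $Y$, $\Gamma$, and $\delta$, such that for all $x\in S$ with $z(x)=z$,*

$$|f_\Gamma^*(z)-F(x)|\leqslant5\,\delta^{\,2\omega_x(\Gamma)-\omega_0}.$$

(ii) *Let $\omega_0/2\leqslant\omega<\omega_0$. For every estimator there are $S=\mathbf D\setminus K$ with $\omega_z(\Gamma)\geqslant\omega$, and $F$, $Y$ as above, for which the error at $z$ is at least $c\,\delta^{2\omega-\omega_0}$. Here $c>0$ is an absolute constant.*

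We return to the model (1). For an individual function with branch points, $f^*$ can do better than the worst case suggests: it selects a system of cuts and behaves as if this system were known.

**Definition 2.** A compact set $K\subset\mathbf D$ with connected complement is a *symmetric cut* for $f$ if $f$ is holomorphic outside $K$ and there is a compact set $K_0\subset K$ of zero capacity with the following property. Every point of $K\setminus K_0$ has a neighborhood $U$ such that $K\cap U$ is an analytic arc dividing $U$ into two parts $U_\pm$, and

(a) the restrictions of $f$ to $U_\pm$ extend to holomorphic functions $f_+\not\equiv f_-$ on $U$;

(b) the function $h$, equal to $\pm\omega_K$ on $U_\pm$ and to $0$ on the arc, is harmonic in $U$.

Condition (b) says that the two normal derivatives of $\omega_K$ on the arc coincide. Suppose that $f$ continues meromorphically along every path in the closed disc that avoids a finite nonempty set of branch points. By a theorem of Stahl (see [2]), the cut of minimal condenser capacity that makes $f$ single-valued is then symmetric, the poles being added to $K_0$. This covers algebraic functions. Definition 2 also includes single-valued functions with a singular set of zero capacity, for which $K=K_0$ and $\omega_K\equiv1$.

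**Theorem 4.** *Let $K$ be a symmetric cut for $f$. Then, for every compact $Z\subset\mathbf D\setminus K$ and every $\eta>0$,*

$$\mathbf E\sup_{z\in Z}\ \varepsilon^{-2\omega_K(z)}\,|f^*(z)-f(z)|^2=O(\varepsilon^{-\eta}). \tag{12}$$

*Moreover, $\log\sigma^*(z)/\log\varepsilon\to\omega_K(z)$ in probability, uniformly on $Z$.*

Thus the exponent of (8) is attained up to the cut, with no exceptional set, and it can be read off from $\sigma^*$. This does not contradict Theorem 2, since (12) is not uniform in $f$.

Our last result concerns branches with $\omega(x)\leqslant1/2$. We need the Wiener–Masani theorem ([27], [20]). *If $W$ is a positive definite matrix function on $\mathbf T$, with $W$ and $W^{-1}$ bounded, then there is a matrix function $B$ in $\mathbf D$, with $B$ and $B^{-1}$ bounded and holomorphic, such that*

$$BB^*=W^{-1}\quad\text{a.e. on }\mathbf T. \tag{13}$$

*If $W$ is a trigonometric polynomial, then $B^{-1}$ is a polynomial.* In that case $B$ is continuous on the closed disc.

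Fix $m\geqslant2$ and let $\ell(w)=(1,w,\dots,w^{m-1})$. Take $B$ from (13) with $W=I+\delta^{-2}\ell(Y)^*\ell(Y)$, where $Y$ and $\delta$ are given by (4). Let $e$ be a unit vector maximizing $|B(z)e|$. Denote by $w_1^*(z),\dots,w_{m-1}^*(z)$ the roots of the polynomial $w\mapsto\ell(w)B(z)e$, including roots at infinity. Let $\chi(a,b)=|a-b|(1+|a|^2)^{-1/2}(1+|b|^2)^{-1/2}$ be the chordal distance.

**Theorem 5.** (i) *Given $m,r,L$, and $\eta>0$, the following holds for all small $\varepsilon$. On the event $\mathscr E$, for every surface $S$ with this $r$, every $f\in\mathscr F(S,L)$, and every $x\in S$,*

$$\prod_{j=1}^{m-1}\chi\big(F(x),w_j^*(z(x))\big)\leqslant\varepsilon^{\frac{m\omega(x)-1}{m-1}-\eta}. \tag{14}$$

(ii) *If $\omega<1/m$, $z\in\mathbf D$, and $L>0$, there are smooth sets $K_1,\dots,K_m$ with $\omega_{K_j}(z)\geqslant\omega$ and a series* (2) *belonging to all the classes $\mathscr F(K_j,L)$, whose $m$ continuations to $z$ are distinct.*

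So a list of $m-1$ numbers approximates at a power rate every branch with $\omega(x)>1/m$. Below this threshold no such list exists even for exact data. We do not claim that the exponent in (14) is optimal for $m\geqslant3$.

**4. Proofs.** The letters $c$ and $C$ stand for positive constants whose values may change from line to line.

**4.1. Proof of Theorems 1 and 3 (i).** The following lemma represents the error of $f^*$ through the norm of a holomorphic vector function.

**Lemma 1.** *Let $Y$ and $\tau>0$ be functions on $\mathbf T$ such that $Y$, $\tau$, and $1/\tau$ are bounded. There are bounded holomorphic row vectors $P,Q\colon\mathbf D\to\mathbf C^2$, with $Q$ nowhere zero, such that the functions*

$$V(z,w)=|P(z)-wQ(z)|^2,\qquad f^*=PQ^*/|Q|^2,\qquad\sigma^*=1/|Q|^2$$

*satisfy, for all $w\in\mathbf C$,*

$$V(\cdot,w)=\tau+\frac{|w-Y|^2}{\tau},\qquad|Q|^2=\frac1\tau\qquad\text{a.e. on }\mathbf T, \tag{15}$$

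$$V(\cdot,w)=\sigma^*+\frac{|w-f^*|^2}{\sigma^*}\geqslant\max\{\sigma^*,\,2|w-f^*|\}\qquad\text{in }\mathbf D. \tag{16}$$

*If $Y$ is given by* (4) *and $\tau\equiv\delta$, then $P$ and $Q$ are continuous on the closed disc, and $f^*$, $\sigma^*$ coincide with* (9).

P r o o f. Let $W$ be the matrix of the Hermitian form $\tau^{-1}|p-Yq|^2+\tau|q|^2$ in the variables $(p,q)$. Then

$$\det W=1,\qquad W^{-1}=\frac1\tau\begin{pmatrix}\tau^2+|Y|^2&Y\\ \bar Y&1\end{pmatrix}.$$

Let $P$ and $Q$ be the rows of the matrix $B$ in (13). Comparing the entries in (13) gives (15).

The functions $\det B$ and $1/\det B$ are bounded and holomorphic, and have modulus $1$ on $\mathbf T$. Hence $|\det B|=1$ throughout $\mathbf D$, that is, $|P|^2|Q|^2-|PQ^*|^2=1$. Completing the square, we get

$$|P-wQ|^2=|Q|^2\,|w-f^*|^2+\frac{|P|^2|Q|^2-|PQ^*|^2}{|Q|^2},$$

which proves (16).

Now let $\tau\equiv\delta$ and let $Y$ be as in (4). Then $W$ is a trigonometric polynomial, which gives the continuity. Equip the columns $v=(p,q)^{\top}\in\mathscr H\oplus\mathscr H$ with the squared norm

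$$\int_{\mathbf T}v^*Wv\,\frac{|d\zeta|}{2\pi}=\delta^{-1}\|p-Aq\|_2^2+\delta^{-1}\|Hq\|_2^2+\delta\|q\|_2^2.$$

The right-hand side shows that the functional $v\mapsto q(z)$ is represented by $(Aq_z,q_z)^\top$. On the other hand, $v\mapsto B^{-1}v$ is an isometry onto $\mathscr H\oplus\mathscr H$ with its usual norm, and $q(z)=Q(z)(B^{-1}v)(z)$. So the same functional is represented by $B(\cdot)Q(z)^*k_z(\cdot)$. Evaluating both expressions at $z$ gives

$$(Aq_z)(z)=\frac{P(z)Q(z)^*}{1-|z|^2},\qquad q_z(z)=\frac{|Q(z)|^2}{1-|z|^2}.$$

This proves the lemma.

For fixed $w$ the functions $V(\cdot,w)$ and $|Q|^2$ are subharmonic. Therefore, when $\tau\equiv\delta$, (15) implies

$$V(z,w)\leqslant\delta+\frac{(|w|+\|Y\|)^2}\delta,\qquad|Q(z)|^2\leqslant\frac1\delta,\qquad z\in\mathbf D. \tag{17}$$

P r o o f o f T h e o r e m 1. The function $g(x)=P(z(x))-F(x)Q(z(x))$ is holomorphic on $S$. By (15) and (17),

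$$|g|^2=\delta+\frac{|Y-f|^2}{\delta}\ \text{ on }\mathbf T,\qquad|g|^2\leqslant M\stackrel{\text{def}}{=}\delta+\frac{(L+\|Y\|)^2}\delta\ \text{ on }S.$$

From (6) we get $\mathbf E|Y(\zeta)-f(\zeta)|^4\leqslant C\delta^4$ for every $\zeta\in\mathbf T$, and $\|Y\|\leqslant L+\varepsilon+\varepsilon\sum_{k\leqslant N}|\xi_k|$. Since $\delta\leqslant\varepsilon N\leqslant L$, it follows that

$$\mathbf E|g(\zeta)|^4\leqslant C\delta^2,\qquad\mathbf EM^2\leqslant CL^4/\delta^2, \tag{18}$$

with absolute constants. Write $\omega=\omega(x)$. By (16), (3), and Jensen's inequality,

$$4\,|f^*(z(x))-F(x)|^2\leqslant|g(x)|^4\leqslant\Big(\frac1\omega\int_{\mathbf T}|g|^4\,d\omega_x\Big)^{\omega}\,(M^2)^{1-\omega}.$$

By Hölder's inequality and (18), the expectation of the right-hand side is at most $(C\delta^2)^\omega(CL^4/\delta^2)^{1-\omega}$. This is (10). Integration with respect to $\nu$ gives the last assertion.

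P r o o f o f T h e o r e m 3 (i). Put $\tau=\delta$ on $\Gamma$, and put $\tau=1$, $Y=0$ on $\mathbf T\setminus\Gamma$. Then $|Y-F|\leqslant\tau$ and $|Y|\leqslant2$ a.e. on $\mathbf T$. Let $f_\Gamma^*$ be the function $f^*$ of Lemma 1.

Let $G$ be the outer function with $|G|^2=\tau$ on $\mathbf T$, so that $|G(z)|^2=\delta^{\omega_0}$. For $|w|\leqslant1$ we have $|G|^2V(\cdot,w)=\tau^2+|w-Y|^2\leqslant10$ on $\mathbf T$, and hence $|G|^2V(\cdot,w)\leqslant10$ in $\mathbf D$. So the holomorphic function $g=G\,(P-FQ)$ on $S$ satisfies $|g|^2\leqslant10$ everywhere and $|g|^2\leqslant2\delta^2$ on $\Gamma$. By (16) and (3),

$$2\delta^{\omega_0}|f_\Gamma^*(z)-F(x)|\leqslant|g(x)|^2\leqslant10\,\delta^{2\omega_x(\Gamma)}.$$

**4.2. Proof of Theorems 2 and 3 (ii).**

**Lemma 2.** *Let $K_1,K_2$ be as in Theorem* 2 (i), *let $K=K_1\cup K_2$, and let $0<\eta<1$. There is $c>0$ such that for all small $\varepsilon$ one can find $f_i\in\mathscr F(K_i,L)$ with*

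$$\|f_1-f_2\|\leqslant2\varepsilon,\qquad|f_1-f_2|\geqslant c\,\varepsilon^{\omega_K+3\eta}-\varepsilon\quad\text{in }\mathbf D\setminus K.$$

P r o o f. Move the boundary curves of $K$ slightly inwards, twice. This gives smooth sets $K''\subset\operatorname{int}K'$ and $K'\subset\operatorname{int}K$ with $\omega_{K''}\leqslant\eta$ on $\partial K$. By the maximum principle, $\omega_{K''}\leqslant\omega_K+\eta$ in $\mathbf D\setminus K$.

The function $1-\omega_{K''}$ is the Green potential

$$\int\log\Big|\frac{1-\bar az}{z-a}\Big|\,\mu(da)$$

of a finite positive measure $\mu$ on $K''$. Approximate $\mu$ by a finitely supported measure with rational weights. We obtain an integer $d\geqslant1$ and a finite Blaschke product $b$ with zeros in $K''$ such that

$$\big|d^{-1}\log(1/|b|)-(1-\omega_{K''})\big|\leqslant\eta\quad\text{on }\mathbf D\setminus\operatorname{int}K'.$$

Put $g=\varepsilon b^{-n}$, where $n=\lfloor\log(1/\varepsilon)/(d(1+\eta))\rfloor$. This rational function has its poles in $K''$. It satisfies $|g|\leqslant\varepsilon$ for $|z|\geqslant1$, and $|g|\leqslant1$ outside $\operatorname{int}K'$. In $\mathbf D\setminus K$,

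$$|g|\geqslant\varepsilon\exp\big(nd\,(1-\omega_K-2\eta)_+\big)\geqslant e^{-d}\varepsilon^{\omega_K+3\eta}.$$

Expand in partial fractions: $g=g(\infty)+g_1-g_2$, where $g_i$ vanishes at infinity and has its poles in $K_i$. Outside $K_i$, the function $g_i$ is, up to sign, the Cauchy integral of $g$ over $K_i\cap\partial K'$. Hence $|g_i|\leqslant C$ there, with $C$ independent of $\varepsilon$. The functions $f_i=\min(1,L/C)\,g_i$ have the required properties.

For a closed proper arc $I\subset\mathbf T$, let $|I|$ be its length divided by $2\pi$. For $t<1$ close to $1$, let $K_t(I)$ be a closed smooth Jordan domain that contains the $(1-t)/4$-neighborhood of the arc $tI$ and lies in its $(1-t)/2$-neighborhood.

**Lemma 3.** *As $t\to1$, $\omega_{K_t(I)}(0)\to1-|I|$. If $I_1$ and $I_2$ are disjoint, then for $t$ close to $1$ the sets $K_t(I_i)$ are disjoint, and their union $K$ satisfies $\omega_K(0)\leqslant1-|I_1|-|I_2|$.*

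P r o o f. A Brownian motion from $0$ first meets the circle $|z|=t$ at a uniformly distributed point. This proves the last inequality, and also $\omega_{K_t(I)}(0)\leqslant1-|I|$. Conversely, let $u$ be the harmonic measure in $\mathbf D$ of an open arc $I'\supset I$. By the maximum principle,

$$1-\omega_{K_t(I)}(0)\leqslant u(0)\big/\min_{K_t(I)}u\longrightarrow|I'|.$$

It remains to let $I'$ shrink to $I$.

P r o o f o f T h e o r e m 2. (i) Let $z_0$ minimize $\omega_K$ on the support of $\nu$. Since $\omega_K(z_0)<1$, we may take $\eta$ with $\omega_K(z_0)+4\eta<1$. For small $\varepsilon$, the functions of Lemma 2 then satisfy $|f_1-f_2|\geqslant c\,\varepsilon^{\omega_K(z_0)+4\eta}$ in a fixed neighborhood of $z_0$, which has positive $\nu$-measure.

By Parseval's identity, the Kullback–Leibler divergence between the two laws of the data (1) is at most $4$. The two-point bound [26, Theorem 2.2] shows that the left-hand side of (11) is at least

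$$c\int|f_1-f_2|^2\,d\nu\geqslant c\,\varepsilon^{2\omega_K(\nu)+8\eta}.$$

As $\eta$ is arbitrarily small, (11) follows.

(ii) Harmonic measure is invariant under automorphisms of the disc, so we may assume that $z=0$. Take disjoint arcs with $|I_1|=|I_2|=a$, where $a<\min(1-\omega,1/2)$ and $1-2a\leqslant(2\omega-1)_++\eta$. Then apply Lemma 3.

P r o o f o f C o r o l l a r y 2. For $s<|z|$ choose a closed disc $K_2\subset K\setminus D_s$, and apply (11) with $K_1=D_s$. Since $\omega_{K_1\cup K_2}(z)<\omega_{D_s}(z)$, for small $\varepsilon$ the larger of the two risks of $\tilde f$ must be the second one. As $\mathscr F(K_2,L)\subset\mathscr F(K,L)$, we get $R_z^\varepsilon(\tilde f,K,L)\geqslant\varepsilon^{2\omega_{D_s}(z)}$ for small $\varepsilon$. Finally, $\omega_{D_s}(z)\to0$ as $s\to|z|$.

P r o o f o f T h e o r e m 3 (ii). The statement is invariant under automorphisms of the disc. So let $z=0$ and $\omega_0=|\Gamma|$. Choose disjoint closed arcs $I_1,I_2\subset\Gamma$ with $|I_i|<\omega_0-\omega$, and closed arcs $J_i$ in their interiors, so long that

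$$\delta^{\omega_0-|J_1|-|J_2|}\geqslant\tfrac12\,\delta^{2\omega-\omega_0}.$$

Let $g$ be the outer function with modulus $\delta$ on $\Gamma\setminus(J_1\cup J_2)$ and modulus $1$ on the rest of $\mathbf T$. Then $|g|\leqslant1$ and $|g(0)|\geqslant\frac12\delta^{2\omega-\omega_0}$.

Put $K_j=K_t(I_j)$. The harmonic measure of $\Gamma$ at $0$ in $\mathbf D\setminus K_j$ is at least $\omega_0-(1-\omega_{K_j}(0))$. By Lemma 3 this exceeds $\omega$ for $t$ close to $1$. With both arcs oriented counterclockwise, define

$$\psi_j(\zeta)=\frac1{2\pi i}\Big(\int_{t^{-1}I_j}-\int_{tI_j}\Big)\frac{dw}{w-\zeta},\qquad j=1,2.$$

Close the contour by two radial segments. We see that $\psi_j$ is the indicator of the enclosed region plus two terms of the form

$$\pm\frac1{2\pi i}\log\frac{t^{-1}a-\zeta}{ta-\zeta},$$

where $a$ is an endpoint of $I_j$ and the logarithm has its principal value.

On $\overline{\mathbf D}\setminus K_j$ the numerator and the denominator have modulus at least $(1-t)/4$, and they differ by at most $3(1-t)$. So $|\psi_j|\leqslant C_0$ there, with an absolute constant $C_0$. As $t\to1$, the logarithms tend to zero uniformly away from the endpoints. Thus $\psi_j\to1$ uniformly on $J_j$, while $\psi_j\to0$ at the origin and uniformly on the other arc $J_{3-j}$.

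Put $C_1=1+2C_0$ and

$$F_1=g\,(1-\psi_1)/C_1,\qquad F_2=g\,\psi_2/C_1.$$

Then $F_j$ is holomorphic and bounded by $1$ in $\mathbf D\setminus K_j$. For $t$ close to $1$ we have $|F_1-F_2|\leqslant\delta$ a.e. on $\Gamma$, and $|F_1(0)-F_2(0)|\geqslant|g(0)|/(2C_1)$. The observation $Y=F_1|_\Gamma$ is compatible with both functions. So for one of them the error is at least $\delta^{2\omega-\omega_0}/(8C_1)$.

**4.3. Proof of Theorem 4.** We first prove a deterministic statement.

**Lemma 4.** *Let $K$ be a symmetric cut for $f$. Let $\delta_n\to0$, and let $Y_n$ be polynomials in $1/\zeta$ without constant term such that $\|Y_n-f\|\leqslant\delta_n^{1-o(1)}$. Then the corresponding functions* (9) *satisfy, locally uniformly in $\mathbf D\setminus K$,*

$$|f_n^*-f|\leqslant\delta_n^{\omega_K-o(1)},\qquad\sigma_n^*=\delta_n^{\omega_K+o(1)}.$$

P r o o f. The zeros of $f_+-f_-$ on $K\setminus K_0$ can accumulate only at $K_0$. We add them to $K_0$, which remains compact and of zero capacity. We may then choose the neighborhoods $U\subset\mathbf D\setminus K_0$ of Definition 2 so that $f_\pm$ and $1/(f_+-f_-)$ are bounded in $U$.

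Let $P_n,Q_n,V_n$ be given by Lemma 1, and let $\lambda_n=\log(1/\delta_n)$. Define

$$u_n=\lambda_n^{-1}\log\max\big\{V_n(\cdot,f)\,\delta_n^{-\omega_K},\ |Q_n|^2\,\delta_n^{\omega_K}\big\}\quad\text{in }\mathbf D\setminus K,$$

$$u_n^U=\lambda_n^{-1}\log\max\big\{V_n(\cdot,f_+)\,\delta_n^{-h},\ V_n(\cdot,f_-)\,\delta_n^{h}\big\}\quad\text{in }U.$$

The logarithm of the norm of a holomorphic vector function is subharmonic, and $\omega_K$ and $h$ are harmonic. Hence $u_n$ and $u_n^U$ are subharmonic. By (17), both are at most $2+o(1)$, locally uniformly. Also $u_n\geqslant0$, because $V_n|Q_n|^2\geqslant1$ by (16).

We compare the two functions on $U_+$, where $f=f_+$ and $h=\omega_K$. The identity

$$P_n-f_-Q_n=(P_n-f_+Q_n)+(f_+-f_-)\,Q_n$$

gives

$$V_n(\cdot,f_-)\leqslant C\big(V_n(\cdot,f_+)+|Q_n|^2\big),\qquad|Q_n|^2\leqslant C\big(V_n(\cdot,f_+)+V_n(\cdot,f_-)\big).$$

Since $\delta_n^{\omega_K}\leqslant\delta_n^{-\omega_K}$, the two maxima differ by a bounded factor. The same argument applies on $U_-$. Therefore

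$$|u_n-u_n^U|\leqslant C/\lambda_n\quad\text{on }U\setminus K. \tag{19}$$

Let $u$ and $u^U$ be the upper semicontinuous regularizations of $\limsup u_n$ and $\limsup u_n^U$. They are subharmonic [19, Section 3.4], and by (19) they agree on $U\setminus K$. On the intersection of two such neighborhoods the functions $u^U$ agree almost everywhere, and hence everywhere. Thus $u$ extends to a subharmonic function in $\mathbf D\setminus K_0$, bounded above by $2$. A closed set of zero capacity is removable for such functions [19, Section 3.6]. So $u$ extends subharmonically to all of $\mathbf D$.

On $\mathbf T$ we have $\omega_K=1$, and (15) gives $u_n\leqslant o(1)$ uniformly. Choose $r<1$ with $K\subset\{|z|<r\}$. The maximum principle in the annulus $r<|z|<1$ gives

$$u_n(z)\leqslant2\,\frac{\log|z|}{\log r}+o(1).$$

Hence $u$ tends to zero at $\mathbf T$, and so $u\leqslant0$ in $\mathbf D$. By Hartogs' lemma [19, Section 3.4], $u_n\to0$ locally uniformly in $\mathbf D\setminus K$. This means that

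$$V_n(\cdot,f)\leqslant\delta_n^{\omega_K-o(1)},\qquad\sigma_n^*=|Q_n|^{-2}\geqslant\delta_n^{\omega_K+o(1)}.$$

Together with (16), these inequalities prove the lemma.

P r o o f o f T h e o r e m 4. The function $f$ is bounded for $|z|>r$, with some $r<1$, so (6) and (7) hold for small $\varepsilon$. Also $\delta=\varepsilon^{1+o(1)}$. Lemma 4 therefore applies to any sequence $\varepsilon_n\to0$ and any choice of outcomes in the corresponding events $\mathscr E$. Consequently, its conclusions hold uniformly over $\mathscr E$ and $Z$. This proves the assertion on $\sigma^*$ and bounds the contribution of $\mathscr E$ to (12).

By (16), (17), and (6), we have $\mathbf E\sup_Z|f^*-f|^4=O(\delta^{-4})$. By the Cauchy–Schwarz inequality and (7), the complement of $\mathscr E$ contributes less than any power of $\varepsilon$.

**4.4. Proof of Theorem 5.** (i) Here constants depend only on $m$ and $L$. We work on $\mathscr E$, where $\|Y\|\leqslant L+1$ for small $\varepsilon$. On $\mathbf T$ we have $BB^*\leqslant I$ and

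$$|\det B|^{-2}=1+\frac{|\ell(Y)|^2}{\delta^2},\qquad|\ell(Y)B|^2=\frac{|\ell(Y)|^2}{1+\delta^{-2}|\ell(Y)|^2}\leqslant\delta^2.$$

Apply the maximum principle to $B$ and to $1/\det B$. It shows that, throughout $\mathbf D$, the operator norm of $B$ is at most $1$ and $|\det B|\geqslant c\delta$.

The holomorphic function $\ell(F(x))B(z(x))$ is therefore bounded by $C$ on $S$. On $\mathbf T$ its norm is at most $\delta+C\|Y-f\|\leqslant\varepsilon^{1-o(1)}$. By (3), uniformly in $S$, $f$, and $x$,

$$\Delta\stackrel{\text{def}}{=}|\ell(F(x))B(z(x))|\leqslant\varepsilon^{\omega(x)-o(1)}. \tag{20}$$

Let $s_1\geqslant\dots\geqslant s_m$ be the singular values of $B(z(x))$. Since $|\ell(F(x))|\geqslant1$, we have $s_m\leqslant\Delta$. Hence $s_1^{m-1}\geqslant c\delta/\Delta$.

Factor the polynomial that defines the list:

$$\ell(w)B(z(x))e=a\prod_{j=1}^{m-1}(\alpha_jw-\beta_j),\qquad|\alpha_j|^2+|\beta_j|^2=1,\quad w_j^*=\beta_j/\alpha_j.$$

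Its $L_2$-norm on the unit circle is $s_1$, so $s_1\leqslant2^{(m-1)/2}|a|$. Its modulus at $w=F(x)$ is at most $\Delta$. Also $|\alpha_jw-\beta_j|\geqslant\chi(w,w_j^*)$. Therefore

$$\prod_{j=1}^{m-1}\chi(F(x),w_j^*)\leqslant\frac{C\Delta}{s_1}\leqslant C\Big(\frac{\Delta^m}\delta\Big)^{1/(m-1)},$$

and (14) follows from (20).

(ii) First let $z=0$. Put $a_j=te^{2\pi ij/m}$. Let $I_j$ be the complement in $\mathbf T$ of the open arc from $e^{2\pi i(j-1)/m}$ to $e^{2\pi ij/m}$, and let $K_j=K_t(I_j)$. By Lemma 3, $\omega_{K_j}(0)\to1/m$, so $\omega_{K_j}(0)\geqslant\omega$ for $t$ close to $1$. Consider

$$f(\zeta)=c\sum_{j=1}^{m-1}\log\frac{\zeta-a_j}{\zeta-a_m},\qquad f(\infty)=0.$$

Each $K_j$ contains all the points $a_1,\dots,a_m$ in its interior, and its complement on the sphere is simply connected. Thus $f\in\mathscr F(K_j,L)$ for all $j$ if $c>0$ is small.

For $j<m$, the continuations to $0$ outside $K_j$ and outside $K_{j+1}$ pass on opposite sides of $a_j$. Their values differ by $2\pi ic$, with the same sign for all $j$. So the $m$ values are distinct. For general $z$, replace the sets $K_j$ and the points $a_j$ by their images under an automorphism of $\mathbf D$ taking $0$ to $z$.
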